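\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{problem}{Problem}
\newcommand{\D}{\mathsf{D}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Ent}{\mathcal{H}}
\newcommand{\Inf}{\mathcal{I}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Space-Time-Frequency Bounds on the Information Extractable from a Lossless Scatterer}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A static, lossless, non-dispersive medium of bounded contrast occupies a ball of radius $R$. It is probed from the far field with band-limited electromagnetic waves, at fixed power in white noise, for a recording time $T$. We bound the information which can be learnt about it. Take units in which the largest wavenumber and the speed of light are one. For $R\ge1$, fixed fractional bandwidth, and $T$ at least a fixed power of $2R$, the maximum is
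$(R+\log T)^3(\log T)^3$,
up to constants and powers of $\log\log T$.

The upper bound holds for the full Maxwell equations, with arbitrary sub-wavelength structure, all orders of multiple scattering and resonances of any lifetime. Isotropic dielectrics attain the lower bound. In two dimensions both exponents are $2$.
\end{abstract}

\section{Introduction}

Limits on antennas and arrays are often found by counting the independent fields that fit in a region~\cite{BF}. Hanlen and Abhayapala~\cite{HA} proposed such a count for a radius $R$, a band $F_o\pm W$ and a time $T$, and it was developed in~\cite{BSA,Fr}. For long observations it grows as surface area times $WT$. Two conclusions were drawn in~\cite{HA}: radiation can bring only finite information out of a region, and a long observation may reveal more than the optical limit allows.

A count of signals measures the size of the record. It does not measure how much the record says about the contents of the region. For single scattering the latter is classical: there are of order one parameters per cubic wavelength~\cite{vH,BI,KSZ}. Strong scattering is different. It mixes fine detail into propagating waves~\cite{Si}, and resonances turn that detail into long temporal signatures~\cite{Le}. A dielectric of fixed contrast can hold a wave for a time exponential in its size, so it is not evident when a broadband record stops being informative.

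\begin{quote}
\emph{How much can be learnt about the contents of a region by scattering waves from it, given its size, the band and the time available?}
\end{quote}

We answer this up to iterated logarithms, for fixed fractional bandwidth and times exceeding a fixed power of the size. In that regime the answer bears on three issues raised by~\cite{HA}.
\begin{enumerate}
\item \emph{Time against space.} The number of signals is linear in $T$. The information about the region is polylogarithmic in $T$, and we find the exponent.
\item \emph{Area against volume.} For $R\ge\log T$ the information scales with the volume, however strong the scattering.
\item \emph{Carrier against bandwidth.} The highest frequency sets the upper bound. The bandwidth enters only the lower bound, through a logarithm.
\end{enumerate}

Throughout, the medium is linear, static, lossless and non-dispersive, with bounded coefficients. Sources and receivers are ideal and lie in the far field.

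Section~\ref{s:back} sets out the model and the known estimates. Section~\ref{s:main} states the results in three and two dimensions. Section~\ref{s:disc} interprets them and Section~\ref{s:conc} concludes. All proofs of the theorems are in the appendices.

\section{Background}\label{s:back}

Measure length in units of $c/2\pi(F_o+W)$ and time in units of $1/2\pi(F_o+W)$. The wavenumber $k$ then ranges over
\[
I=[1-\beta,1],\qquad \beta=\frac{2W}{F_o+W}\in(0,1].
\]
Time-harmonic fields in $\mathbb R^d$ are weak solutions of
\begin{equation}\label{e:wave}
\D^*(a\,\D u)=k^2\rho\,u .
\end{equation}
We treat two cases together.
\begin{itemize}
\item[(M)] Maxwell: $d=3$, $\D=\nabla\times$, $u$ is the electric field, $\rho$ the permittivity and $a$ the inverse permeability.
\item[(S)] Scalar: $d=2$ or $3$, $\D=\nabla$, and $\rho$ is scalar.
\end{itemize}
Fix $\Lambda>1$. A \emph{medium} is a pair $(a,\rho)$ of measurable, real, symmetric coefficients with eigenvalues in $[1/\Lambda,\Lambda]$, equal to the identity outside the ball $B_R$.

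Let $\mathcal K=L^2(\mathbb S^{d-1})$, with tangential vector fields in case (M). For $g\in\mathcal K$, let $\U(k)g$ be the total field produced by the incident wave $\int e^{ik\theta\cdot x}g(\theta)\,d\theta$. Normalise far-field patterns so that a source $f$ in vacuum has pattern $\hat f(k\theta)=\int e^{-ik\theta\cdot x}f\,dx$, or its tangential part. If $\mathcal A(k)g$ is the pattern of the scattered field, the scattering matrix is
\[
S(k)=1+i\pi(2\pi)^{-d}k^{d-2}\mathcal A(k).
\]
We use three standard facts. See~\cite{CK,DZ}, and~\cite{PWW} for Fredholm theory and limiting absorption with rough Maxwell coefficients.
\begin{itemize}
\item[(F1)] For all but countably many $k>0$, the total field exists and is unique, and $S(k)$ is unitary.
\item[(F2)] (Green's formula.) Let $w$ be outgoing, with $(\D^*a\D-k^2\rho)w=f$ of compact support. Its pattern obeys $\int w_\infty(-\theta)\cdot g(\theta)\,d\theta=f(\U(k)g)$.
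\item[(F3)] (Stone's formula.) Let $\mathsf H=\rho^{-1}\D^*a\D$ on $L^2(\rho\,dx)$. The absolutely continuous part of the spectral measure of $\sqrt{\mathsf H}$ is $(2\pi)^{-d}\,\U(k)\U(k)^*k^{d-1}dk$.
\end{itemize}

The distance between the responses of two media is defined by
\begin{equation}\label{e:dist}
\dist^2=\int_I\|S_1(k)-S_2(k)\|^2\,dk ,
\end{equation}
with the operator norm on $\mathcal K$.

\begin{problem}[Distinguishable media]\label{p:H}
\emph{Find $\Ent(L)$, the logarithm of the largest number of media whose pairwise distances exceed $e^{-L}$.}
\end{problem}

Entropy estimates of this kind underlie Mandache's instability theorem~\cite{Ma} and its extensions~\cite{KRS}. Recent work treats static conductivity data~\cite{SJ} and parametric families of fields~\cite{Mi}. The closest result known to us is due to Isaev~\cite[Lemma 4.3]{Is}. For the three-dimensional Schr\"odinger equation on an energy interval, he bounds the entropy of the amplitudes by $CL^6(\log L)^2$. There the ball is fixed and the potential is small enough for the Born series to converge.

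That method encodes the scattering matrix entry by entry. In a large ball there are of order $R^4$ significant entries at each frequency. Without smallness they also have poles very close to the band. We shall encode local data inside the medium instead.

\section{Information: $R\times2W\times T$}\label{s:main}

In an \emph{experiment}, the observer sends an incoming wave with spectrum $g\in L^2(I;\mathcal K)$. The outgoing wave
\[
(2\pi)^{-1/2}\int_Ie^{-ikt}S(k)g(k)\,dk
\]
is recorded in all directions over a chosen time interval, in complex white Gaussian noise of unit spectral density. Any finite number of separate experiments may be made on the same medium, each chosen in the light of the earlier records. The intervals have total length at most $T$. The energies $\|g\|^2$ sum to at most $\mathcal PT$, where the power $\mathcal P>0$ is fixed.

\begin{problem}[Extractable information]
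\emph{Find $\Inf(T)$, the supremum of the mutual information between the medium and the records, over all strategies and all finitely supported distributions of the medium.}
\end{problem}

Below, $c$, $C$ and $C_0$ are positive constants depending only on $\Lambda$ and $\mathcal P$.

\begin{theorem}[3D electromagnetic waves]\label{t:3}
In case (M), let $R\ge1$, $0<\beta\le1$ and $L\ge C_0\log(2R/\beta)$. Put $\Gamma=\log(L/\beta)$. Then
\begin{equation}\label{e:3}
c\Bigl(R+\frac L\Gamma\Bigr)^3\frac{L^3}{\Gamma^2}\;\le\;\Ent(L)\;\le\;C(R+L)^3L^3(\log L)^2 .
\end{equation}
The same bounds hold for $\Inf(T)$ with $L=\log T$. The upper bounds need only $L\ge C_0\log 2R$. The lower bounds hold already for non-magnetic isotropic media with $\rho\ge1$.
\end{theorem}

\subsection{Asymptotics}

Fix $\beta$, let $T\ge(2R/\beta)^{C_0}$, and let $T\to\infty$. Then
\begin{equation}\label{e:asym}
\Inf(T)=\begin{cases}R^3(\log T)^{3+o(1)},&\log T\le R,\\ (\log T)^{6+o(1)},&\log T\ge R.\end{cases}
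\end{equation}
The exponent $6$ is the one in Isaev's upper bound. In our setting it survives strong scattering and cannot be lowered.

The band may shrink like any fixed negative power of $\log T$ without changing \eqref{e:asym}. By contrast, $R$ is proportional to $F_o+W$, so the first line is cubic in the highest frequency.

\subsection{2D space and scalar waves}

For $d=2$, case (S) covers both polarisations of an isotropic cylindrical structure. For $d=3$ it covers the scalar model of~\cite{HA}.

\begin{theorem}[Scalar waves]\label{t:2}
In case (S), every statement of Theorem~\ref{t:3} holds with \eqref{e:3} replaced by
\[
c\Bigl(R+\frac L\Gamma\Bigr)^d\frac{L^d}{\Gamma^{d-1}}\;\le\;\Ent(L)\;\le\;C(R+L)^dL^d(\log L)^2 .
\]
\end{theorem}

\section{Discussion}\label{s:disc}

The following picture guides the proof. Divide the region into blocks of side $L$. A block has about $L^3$ internal modes. At precision $e^{-L}$ it communicates with its neighbours through about $L^2$ ports. The couplings of modes to ports amount to $L^5$ numbers, each of $L$ bits. This gives $L^3$ bits per unit volume.

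The difficulty is that modes may cluster in frequency, and near a cluster $L^2$ ports need not suffice. We measure clustering by a logarithmic potential and subdivide a block wherever this potential is large. Subdivision is expensive. However, it occurs only at frequencies where a polynomial of low degree is exponentially small, and few numbers describe an analytic function on such a set. The two effects cancel, up to a factor $\log L$ at each scale.

Several tools are borrowed. Joining local solution spaces by a partition of unity is the method of Babu\v ska and Lipton~\cite{BL}, and random sampling of such spaces appears in~\cite{BS}. Lemma~\ref{l:neg} is a version, with a mass term and for the curl, of the width bound of Hauck, Ma and Peterseim~\cite{HMP}. Its use of volumes over nested shells is in the spirit of~\cite{CM}. Discarding a small set of frequencies to control trapping follows~\cite{LSW}. The lower bound uses gratings to read fine detail, as Lukosz did~\cite{Lu}.

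\subsection{Single scattering}

For $a=1$, the first Born approximation depends only on the Fourier transform of $\rho-1$ on the ball of radius $2$. This transform is bounded by $CR^d$, and it is within $ce^{-L}$ of a polynomial of degree $C(R+L)$. The Born data therefore have entropy at most $C(R+L)^dL$ for $L\ge\log2R$. In the range of our theorems with $L\le R$, the true entropy is larger by a factor of at least $c(L/\Gamma)^{d-1}$.

\subsection{Resolution by waiting}

Divide a cube inscribed in $B_R$ into cells of side $s$, and fill each independently with one of two equally likely materials. To identify three quarters of the cells on average takes information $c(R/s)^d$. For $C_0\log2R\le\log T\le R$, the upper bounds force
\[
s\ge \frac{c}{\log T\,(\log\log T)^{2/d}} .
\]
In this range the time needed is nearly exponential in the gain of resolution, whatever resonances the pattern has. We do not claim that this resolution is attained.

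\section{Conclusion}\label{s:conc}

For lossless, non-dispersive media of bounded contrast, and fixed fractional bandwidth, the information available to a far-field observer is $(R+\log T)^d(\log T)^d$ up to powers of $\log\log T$. This holds for $R\ge1$ once $T$ exceeds a fixed power of $2R$. We have not determined the power of $\log\log T$. Nor have we found matching bounds for short times or extremely narrow bands.

\appendices

\section{Upper bound for $\Ent$}

\begin{itshape}
\begin{enumerate}
\item Show that the solutions in a cube have numerical rank $CL^{d-1}$, unless its eigenvalues cluster.
\item Choose sources and sensors for each cube which do not depend on frequency.
\item Label a medium by the rounded transfer functions between them.
\item Given two media with one label, transplant solutions from the first to the second.
\end{enumerate}
\end{itshape}

Take $I=(0,1]$ and $L\ge C_0\log2R$, with $C_0$ large. We construct at most $\exp\bigl(C(R+L)^dL^d\log^2L\bigr)$ labels, such that equal labels imply $\dist\le e^{-L/5}$. Replacing $L$ by $5L$ gives the upper bound for $\Ent$ in both theorems. Put
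\[
z=k^2,\qquad\delta=e^{-L},\qquad\tau=\delta^{10}.
\]
Let $V(O)$ be the space of fields on $O$ with norm $(\|u\|_2^2+\|\D u\|_2^2)^{1/2}$, and $V_0(O)$ the closure of the compactly supported ones. Write $s_r$ for singular values, defined by min--max. Recall that $\|\wedge^rA\|=s_1(A)\cdots s_r(A)$ is submultiplicative.

\subsection{Local solutions}

Let $t_0\in[L,2L)$ be a power of two. Let $X\supset B_{R+8t_0}$ be a cube of side at most $C(R+L)$, tiled by dyadic cubes of side $t_0$. Let $\mathcal Q$ consist of the dyadic cubes $Q\subset X$ of side $t\in[1,t_0]$. Dilates of cubes are concentric, and $Q^*=\frac32Q$.

On a cube of side $\ell$, the operator $\rho^{-1}\D^*a\D$ with form domain $V_0$ has discrete non-zero spectrum, and
\begin{equation}\label{e:weyl}
\#\{\text{eigenvalues in }(0,\lambda]\}\le C(\ell^2\lambda)^{d/2}.
\end{equation}
Indeed $\ker\D$ does not depend on the medium, and the Rayleigh quotient modulo $\ker\D$ is comparable to that of vacuum.

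For $f\in V(3Q)$, solve \eqref{e:wave} in $3Q$ with $u-f\in V_0(3Q)$, and set $P_Q(z)f=zu|_{Q^*}\in V(Q^*)$. Let $\phi_i$ be an eigenbasis of $V_0(3Q)$, with eigenvalues $\lambda_i\ge0$, orthonormal for $\int a\D u\cdot\overline{\D v}+\rho u\cdot\bar v$. Let $f_0$ be the part of $f$ orthogonal to $V_0(3Q)$ in this product. On $Q^*$,
\begin{equation}\label{e:exp}
P_Q(z)f=zf_0+\sum_i\frac{z(1+z)(1+\lambda_i)}{\lambda_i-z}\Bigl(\int\rho f_0\cdot\bar\phi_i\Bigr)\phi_i .
\end{equation}
The integrals have $\ell^2$ norm at most $C\|f\|$. The factor $z$ cancels the pole due to $\ker\D$. Call the eigenvalues in $(0,20]$ the \emph{poles} of $Q$. There are $n_Q\le Ct^d$ of them, with multiplicity, and
\begin{equation}\label{e:pf}
P_Q(z)=\sum_{\rm poles}\frac{Z_i}{\lambda_i-z}+P_Q^0(z).
\end{equation}
Each $Z_i$ has rank at most one and norm at most $C$. The function $P^0_Q$ is holomorphic and bounded by $C$ on $|z|\le10$.

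\begin{lemma}\label{l:neg}
For $z\in[-2,-1]$ and $r\ge1$, $\ \log\|\wedge^rP_Q(z)\|\le Cr-cr^{d/(d-1)}$.
\end{lemma}

\begin{IEEEproof}
Take concentric cubes $Q^*=Q_0\subset\dots\subset Q_m=3Q$, separated by shells of thickness $h=3t/4m$. Give the solutions on $Q_j$ the squared norm
\[
\mathcal E_j(u)=\int_{Q_j}a\D u\cdot\overline{\D u}+|z|\rho u\cdot\bar u .
\]
The restriction $T_j$ from $Q_{j+1}$ to $Q_j$ is a contraction.

Regard $u$ as a $0$-form or a $1$-form, so that $\D$ is the exterior derivative. The shell $Q_{j+1}\setminus Q_j$ is uniformly bi-Lipschitz to the product of a sphere of radius $mh$ with $(0,h)$. For $\nu\ge1$, the Hodge Laplacian of this product, with absolute boundary conditions, has at most $C\nu^dm^{d-1}$ eigenvalues below $(\nu/h)^2$. Suppose the transplant of $u$ is orthogonal to their eigenforms. The Hodge decomposition then gives a function $\varphi$ with
\[
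\|u-\nabla\varphi\|_2\le C\frac h\nu\|\D u\|_2,\qquad\|\varphi\|_2\le C\frac h\nu\|u\|_2
\]
on the shell. In case (S), omit all terms containing $\varphi$.

Let $\chi\ge0$ be a cutoff in $Q_{j+1}$, equal to $1$ near $Q_j$, with $|\nabla\chi|\le C/h$. Test the equation with $w=\chi u+\varphi\nabla\chi$. Since $\D w=\chi\D u+[\D,\chi](u-\nabla\varphi)$, we obtain $\mathcal E_j(u)\le C\nu^{-1}\mathcal E_{j+1}(u)$.

Fix $\nu$ large. Then $T_j$ has norm at most $1/e$ on a subspace of codimension at most $C'm^{d-1}$. Take the largest $m$ with $2C'm^{d-1}\le r$; if there is none, the claim is trivial. We get $\|\wedge^rT_j\|\le e^{-r/2}$ for each $j$. The solution operator on $3Q$ is bounded, so $\|\wedge^rP_Q(z)\|\le C^re^{-mr/2}$.
\end{IEEEproof}

For $z\in[0,1]$, call $Q$ \emph{bad} at $z$ if
\[
U_Q(z):=\sum_{\rm poles}\log^+\frac1{|z-\lambda_i|}>L^d ,
\]
and \emph{good} otherwise.

\begin{lemma}\label{l:rank}
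There is an integer $r\le CL^{d-1}$, depending only on $L$ and $\Lambda$, such that $s_r(P_Q(z))\le\tau$ whenever $Q$ is good at $z$.
\end{lemma}

\begin{IEEEproof}
By \eqref{e:exp}, $P_Q(z)$ is a diagonal operator between two bounded ones. Hence, on $|z|\le3$,
\[
\|\wedge^rP_Q(z)\|\le C^r\prod_{\rm poles}\max(1,|z-\lambda_i|^{-1}).
\]
So $\prod(z-\lambda_i)\cdot\wedge^rP_Q(z)$ has removable singularities. The logarithm of its norm is subharmonic and at most $C(r+n_Q)$. On $[-2,-1]$ it is at most $C(r+n_Q)-cr^{d/(d-1)}$, by Lemma~\ref{l:neg}. This slit has harmonic measure at least $c$ as seen from $[0,1]$. The two-constants theorem gives
\[
r\log s_r(P_Q(z))\le C(r+n_Q)-cr^{d/(d-1)}+U_Q(z),\qquad z\in[0,1].
\]
Use $n_Q\le CL^d$, and take $r$ to be a large multiple of $L^{d-1}$.
\end{IEEEproof}

\subsection{Sources and sensors}

Fix this $r$. Call two cubes of $\mathcal Q$ \emph{adjacent} if their closures meet and their sides differ by a factor of at most two. Each cube is adjacent to at most $C$ others.

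\begin{lemma}\label{l:probe}
There are contractions $\Omega_Q:\mathbb C^r\to V(3Q)$ and, for adjacent cubes, $\Phi_{QQ'}=\Phi_{Q'Q}:V(Q^*\cap Q'^*)\to\mathbb C^{2r}$, all independent of $z$, with the following properties. Put $Y_Q(z)=P_Q(z)\Omega_Q$. For $z\in[\delta,1]$, outside a set of measure at most $\delta$ for each cube and each pair:
\begin{itemize}
\item[(a)] If $Q$ is good and $u\in V(3Q)$ solves \eqref{e:wave}, there is $x\in\mathbb C^r$ with
\[
|x|\le\delta^{-2}\|u\|,\qquad\|u-Y_Qx\|_{V(Q^*)}\le4\tau\delta^{-2}\|u\|.
\]
\item[(b)] For all $x,x'$, the field $w=Y_Qx-Y_{Q'}x'$ on $Q^*\cap Q'^*$ obeys
\[
\|w\|\le\delta^{-1}\bigl(|\Phi_{QQ'}w|+2\tau(|x|+|x'|)\bigr).
\]
\end{itemize}
\end{lemma}

\begin{IEEEproof}
We first reduce to finite dimension. Interpolate $P_Q^0$ at $p$ equally spaced points of $[-2,-1]$, where $p$ is a large multiple of $L$. On $[0,1]$ the error is at most $C(3/8)^p$, and the Lagrange polynomials are at most $C^p$. By Lemma~\ref{l:neg} and \eqref{e:pf}, for any fixed $C''$ the value at each node is within $e^{-C''L}$ of an operator of rank $O(L^d)$. So there are orthogonal projections $\Pi,\Pi'$ of rank at most $L^C$ such that $\tilde P_Q(z)=\Pi'P_Q(z)\Pi$ is within $\tau$ of $P_Q(z)$ on $[0,1]$, off the poles. We include the ranges of $Z_i^*$ in that of $\Pi$, and those of $Z_i$ in that of $\Pi'$.

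Next let $E(z)$ be a measurable family of $r$-dimensional subspaces of $\mathbb C^N$, $N\le L^C$, with projections $\Pi_{E(z)}$. Let $\Omega$ have columns $r^{-1/2}\zeta_j$, $j\le r$, where the $\zeta_j$ are independent uniform unit vectors. Then $\|\Omega\|\le1$. The least singular value of an $r\times r$ matrix is at least $r^{-1/2}$ times the least distance from a column to the span of the others. Also $\Pr(|\langle\zeta_j,e\rangle|<s)\le Ns^2$ for a unit vector $e$. Hence
\[
\Pr\bigl(s_r(\Pi_{E(z)}\Omega)<\delta\bigr)\le Nr^3\delta^2\le\delta .
\]
By Fubini, some $\Omega$ has $s_r(\Pi_{E(z)}\Omega)\ge\delta$ outside a set of measure at most $\delta$. The same holds with $2r$ in place of $r$. Spaces of too small a dimension may be enlarged.

For (a), let $E(z)$ be spanned by the first $r$ right singular vectors of $\tilde P_Q(z)$. By Lemma~\ref{l:rank}, $\|P_Q(1-\Pi_E)\|\le2\tau$. We have $u=P_Q(u/z)$ on $Q^*$. Choose $x$ with $\Pi_E\Omega_Qx=\Pi_Eu/z$.

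For (b), the fields $\tilde P_Q\Omega_Qx-\tilde P_{Q'}\Omega_{Q'}x'$ lie in a $2r$-dimensional subspace $E(z)$ of a fixed space of dimension at most $L^C$. Let $\Phi_{QQ'}$ be the adjoint of the corresponding $\Omega$. It is bounded below by $\delta$ on $E(z)$, and $w$ is within $\tau(|x|+|x'|)$ of $E(z)$.
\end{IEEEproof}

If $3Q$ misses $B_R$, we use the same $\Omega_Q$ for every medium.

\subsection{Regular frequencies}

The function $\sigma(k)=k^{-6}\sin^8k$ is non-negative, vanishes at $0$, and is at least $ck^2$ on $[0,1]$. Its Fourier transform is supported in $[-8,8]$. By finite speed of propagation, $1_{4X}\sigma(\sqrt{\mathsf H})1_{4X}$ is unchanged when $\mathsf H$ is replaced by its version on $5X$. By \eqref{e:weyl} its trace is at most $C|X|$. Now (F3) and Caccioppoli's inequality give
\[
\int_0^1\|\U(k)\|^2_{\mathcal K\to V(3X)}\,k^{d+1}dk\le C(R+L)^d .
\]
Call $z\in[\delta,1]$ \emph{regular} for a medium if (F1) and the conclusions of Lemma~\ref{l:probe} hold at $z$, the above norm of $\U(k)$ is at most $\delta^{-2}$, and $z$ is at distance at least $\delta$ from every pole of every cube. The other $z\in(0,1]$ have measure at most $(R+L)^C\delta$.

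\subsection{The partition}

Fix a regular $z$. Call $Q$ \emph{marked} if $3Q$ contains a bad cube no larger than $Q$. A unit cube has $U_Q(z)\le CL\le L^d$, so unit cubes are unmarked. The maximal unmarked cubes of $\mathcal Q$, called \emph{leaves}, therefore tile $X$. They are good.

Leaves which touch are adjacent. Otherwise some leaf $Q'$ has at least four times the side of a leaf $Q$ that it touches. The parent $\hat Q$ of $Q$ is marked, and $3\hat Q\subset3Q'$. Then $Q'$ is marked, a contradiction.

It follows that $Q^*\cap X$ is covered by the leaves touching the leaf $Q$. So there is a partition of unity $\{\chi_Q\}$ on $X$, indexed by the leaves, with $\chi_Q$ supported in $Q^*$, bounded overlap, and $|\nabla\chi_Q|\le C$.

\begin{lemma}\label{l:nodes}
Each $Q\in\mathcal Q$ of side $t$ has nodes $\nu_1,\dots,\nu_p\in\delta\mathbb Z\cap[0,3]$, with $p\le Ct^dL^{1-d}\log L$, such that
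\begin{equation}\label{e:small}
\prod_{j\le p}|z-\nu_j|\le4^p\delta^{20}
\end{equation}
at every regular $z$ for which $Q$ is a leaf.
\end{lemma}

\begin{IEEEproof}
If $t=t_0$, take the node $0$, repeated $\lceil20L\rceil$ times. Otherwise list in increasing order the poles in $(0,2]$ of all cubes of $\mathcal Q$ which lie in $3\hat Q$ and are no larger than $\hat Q$. The list has at most $Ct^d\log L$ entries. Select every $\ell$-th one, where $\ell=\lfloor L^{d-1}/22\rfloor$.

Write $\kappa(\lambda)=\log^+(1/|z-\lambda|)$, which is at most $L$ on the list. If $Q$ is a leaf then $\hat Q$ is marked, so $\kappa$ sums to more than $L^d$ over the list. Apart from at most $2\ell$ entries, each entry can be moved towards $z$ to the nearest selected one without crossing $z$. Each selected entry receives at most $\ell$ entries. Hence
\[
L^d<2\ell L+\ell\sum_{\rm selected}\kappa(\lambda),
\]
and the last sum exceeds $20L$. Round the selected entries to $\delta\mathbb Z$. Since $|z-\lambda|\ge\delta$, each rounded entry obeys $|z-\nu|\le2|z-\lambda|\le4e^{-\kappa(\lambda)}$.
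\end{IEEEproof}

\subsection{The label}

For adjacent $Q,Q'$, consider the $2r\times r$ matrix $M_{QQ'}(z)=\Phi_{QQ'}Y_Q(z)$. By \eqref{e:pf} it consists of $n_Q$ pole terms and a bounded holomorphic part. Each residue is the outer product of two bounded vectors.

Write the interpolant of the holomorphic part at the nodes of $Q$ in Newton's form,
\[
\sum_{j<p}B_j\,7^{-j}\prod_{i\le j}(z-\nu_i).
\]
Cauchy's formula on the circle of radius $10$ gives $\|B_j\|\le C$. It also shows that the interpolation error is at most $C\delta^{20}$ at any $z\in[0,1]$ where \eqref{e:small} holds.

The \emph{label} records $n_Q$, $p$ and the nodes for each $Q$. It also records the poles, and for each adjacent $Q'$ the residue vectors and the $B_j$, with all entries rounded to precision $\delta^{20}$. A cube of side $t$ takes
\[
CL\,(1+n_Qr+pr^2)\le Ct^dL^d\log L
\]
bits. There are $|X|/t^d$ such cubes and at most $C\log L$ sizes, which gives the required total.

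\subsection{Equal labels}

Let media $1$ and $2$ have the same label, and let $z$ be regular for both. Use the leaves of medium $1$. The two media share their nodes, so for adjacent leaves
\begin{equation}\label{e:same}
\|M^1_{QQ'}(z)-M^2_{QQ'}(z)\|\le L^C\delta^{18}\le\tau .
\end{equation}
Let $\|g\|=1$ and $u=\U_1(k)g$. Lemma~\ref{l:probe}(a) gives vectors $x_Q$ with $|x_Q|\le\delta^{-4}$ and $\|u-Y^1_Qx_Q\|_{V(Q^*)}\le4\tau\delta^{-4}$. Therefore
\[
|M_{QQ'}x_Q-M_{Q'Q}x_{Q'}|\le C\tau\delta^{-4}
\]
for medium $1$. By \eqref{e:same} the same holds for medium $2$. The fields $v_Q=Y^2_Qx_Q$ solve the equation of medium $2$ exactly, and Lemma~\ref{l:probe}(b) gives
\begin{equation}\label{e:match}
\|v_Q-v_{Q'}\|_{V(Q^*\cap Q'^*)}\le C\tau\delta^{-5}.
\end{equation}

Let $\psi$ be a cutoff in $B_{R+7t_0}$, equal to $1$ on $B_{R+6t_0}$, with $|\nabla\psi|\le C$. Set
\[
v=(1-\psi)u+\sum_Q\psi\chi_Qv_Q=:\sum_\alpha\theta_\alpha v_\alpha .
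\]
Each $v_\alpha$ solves the equation of medium $2$ near the support of $\theta_\alpha$. So the residual $f$ of $v$ in that equation is
\[
f(\phi)=\sum_\alpha\int a_2[\D,\theta_\alpha]v_\alpha\cdot\D\phi-a_2\D v_\alpha\cdot[\D,\theta_\alpha]\phi .
\]
The commutators are bounded multipliers which sum to zero. On a leaf $Q$ we may thus replace every $v_\alpha$ by $v_\alpha-v_Q$. If $Q$ meets the support of $\nabla\psi$, then $3Q$ misses $B_R$, so $v_Q=Y_Q^1x_Q$ is close to $u$. With \eqref{e:match} this gives
\[
|f(\phi)|\le(R+L)^C\tau\delta^{-5}\|\phi\|_{V(X)} .
\]

The field $v-\U_2(k)g$ is outgoing, with source $f$ and pattern $(\mathcal A_1-\mathcal A_2)g$. By (F2), $\|S_1(k)-S_2(k)\|\le(R+L)^C\delta^3$. The remaining values of $k=\sqrt z$ have measure at most $(R+L)^C\delta^{1/2}$, and there $\|S_1-S_2\|\le2$. Thus $\dist\le(R+L)^C\delta^{1/4}\le e^{-L/5}$. \hfill$\blacksquare$

\section{A large family of dielectrics}

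\begin{itshape}
\begin{enumerate}
\item Fill the ball with weak, known gratings, and add copies of them with unknown envelopes.
\item Compute the second-order scattering between the two.
\item At each momentum transfer, separate the gratings by varying frequency and angle.
\end{enumerate}
\end{itshape}

\begin{proposition}\label{p:low}
There are constants $n_0$ and $C_1$ with the following property. Let $n\ge n_0$ be an integer, let $b=n/\beta$ and $\gamma=b^{-C_1n}$, and suppose $1\le R\le b^n$. Then there are at least $\gamma^{-N}$ isotropic media with $a=1$ and $1\le\rho\le\Lambda$, where $N\ge c(R+n)^dn^{d-1}$, such that:
\begin{itemize}
\item the kernels of $S(k)-1$ are $\gamma^{-1}$-Lipschitz on $[1-\beta/2,1]\times\mathbb S^{d-1}\times\mathbb S^{d-1}$;
\item any two of these kernels differ by at least $\gamma^6$ at some point.
\end{itemize}
\end{proposition}

\subsection{The media}

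For $d=3$ let $e_j=(\cos\frac jn,\sin\frac jn,0)$, $1\le j\le n$. For $d=2$ use only $e_1=(1,0)$. The grating vectors are
\[
K=\kappa_le_j,\qquad\kappa_l=b^6(1+l/n),\qquad1\le l\le n .
\]
The points $0$ and $\pm K$ are $cb^5$-separated.

Fix an even function $\omega\ge0$ of integral one, supported in $B_{1/4}$, with $|\partial^\alpha\omega|\le C^{|\alpha|+1}\alpha!^2$. Put $J=\lfloor R/64\pi\rfloor$ and $\ell=8\pi$ if this $J$ is at least $n$. Otherwise put $J=n$ and $\ell=1/8n$. In both cases $J\ge c(R+n)$. For a real vector $y$ with $N=J^dn^{d-1}$ entries, set
\[
h_K(x)=\sum_{\nu\in\{0,\dots,J-1\}^d}y_{K\nu}\,\omega(x-\ell\nu),\qquad h_y=\sum_K2h_K\cos(K\cdot x).
\]
These are supported in $B_{R/2}$. The media are $\rho=1+q$, where
\[
q=\gamma q_0+h_y,\qquad q_0=1_{B_R}\Bigl(1+\sum_K(2+2\cos K\cdot x)\Bigr).
\]

Let $\Xi$ be the cube of side $1/4$ centred at the last coordinate unit vector. Write $|y|$ for the maximum norm. Then
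\begin{equation}\label{e:env}
\max_K\max_{\eta\in\Xi}|\hat h_K(\eta)|\ge b^{-7n}|y| .
\end{equation}
Indeed $\hat h_K$ is a trigonometric polynomial times $\hat\omega$, and $\hat\omega\ge1/2$ on $\Xi$. If $\ell=8\pi$, then $\Xi$ is a full period. If $\ell=1/8n$, use Lagrange interpolation at $n$ points in each coordinate, with nodes $e^{-i\ell\eta_i}$ that are $c/n^2$-separated.

\subsection{Second-order scattering}

For $\eta\in\Xi$ and $m'\in\mathbb R^{d-1}$, let $m\perp\eta$ be the vector whose first $d-1$ coordinates are $m'$. Take incident and outgoing wave vectors
\[
\xi=m-\eta/2,\qquad\xi'=m+\eta/2,\qquad k^2=|m|^2+|\eta|^2/4 .
\]
For each $\eta$ there is a ball $O_\eta$ of radius $c\beta$ in the variable $m'$ on which $k\in[1-\beta/2,1]$ and $m\ne0$. It lies in the unit ball. In case (M), send and receive with the polarisation $\p=\eta\times m/|\eta\times m|$. In case (S), put $\p=1$ and omit the terms containing $\operatorname{div}$, $\p\cdot\zeta$ or $\p\cdot K$.

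Let $G_k$ be the outgoing Helmholtz resolvent and $\mathcal G=(k^2+\nabla\operatorname{div})G_k$. For $k\in[1/2,1]$, both $\mathcal G$ and $\partial_k\mathcal G$ have norm at most $CR^3$ on $L^2(B_R)$. If $\|q\|_\infty\le cR^{-3}$, the kernel of $\mathcal A$ between these polarisations is the Born series
\begin{equation}\label{e:born}
A_q=k^2\int q\,e^{-i\xi'\cdot x}\,\p\cdot\sum_{j\ge0}(\mathcal Gq)^j(\p e^{i\xi\cdot x})\,dx .
\end{equation}
Since $\mathcal G$ is symmetric, the part of the term $j=1$ which is bilinear in $q_0$ and $h_y$ is $\gamma B[y]$, where
\[
B[y]=k^2\int h_y\,\p\cdot\bigl[e^{-i\xi'\cdot x}\mathcal G(q_0\p e^{i\xi\cdot x})+e^{i\xi\cdot x}\mathcal G(q_0\p e^{-i\xi'\cdot x})\bigr]dx .
\]

For $|\zeta|\ge2$, the function $G_k(1_{B_R}e^{i\zeta\cdot x})-e^{i\zeta\cdot x}/(|\zeta|^2-k^2)$ is bounded by $CR^3$ in $B_R$ and is annihilated there by $(\Delta+k^2)^2$. For $|\zeta|=k$ the same is true of $G_k(1_{B_R}e^{i\zeta\cdot x})$. By interior analyticity, on $B_{R/2}$,
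\[
\mathcal G(1_{B_R}\p e^{i\zeta\cdot x})=\frac{k^2\p-(\p\cdot\zeta)\zeta}{|\zeta|^2-k^2}\,e^{i\zeta\cdot x}+\psi_\zeta,\qquad|\partial^\alpha\psi_\zeta|\le R^3C^{|\alpha|+1}\alpha!,
\]
with the first term omitted when $|\zeta|=k$.

Insert this in $B[y]$, and keep the terms in which $e^{\pm iK\cdot x}$ from $q_0$ cancels $e^{\mp iK\cdot x}$ from $h_y$. Every other term is the Fourier transform of a translate of $\omega$ times an analytic function, at a frequency of size at least $cb^5$. Repeated integration by parts bounds their sum by $b^{Cn}e^{-cb^2}|y|$. The same bound holds for the first-order term $k^2\hat h_y(\eta)$. For large $n$ this factor is smaller than any fixed power of $b^{-n}$.

Put $\alpha_{K\pm}=|K|^2\mp K\cdot\eta$. The denominators are
\[
|\xi\pm K|^2-k^2=\alpha_{K\pm}\pm2K\cdot m,\qquad|\xi'\mp K|^2-k^2=\alpha_{K\pm}\mp2K\cdot m .
\]
So the retained terms sum to
\begin{equation}\label{e:main}
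k^2\sum_K\hat h_K(\eta)\bigl(k^2-(\p\cdot K)^2\bigr)\sum_\pm\frac{2\alpha_{K\pm}}{\alpha_{K\pm}^2-4(K\cdot m)^2}.
\end{equation}

\subsection{Separating the gratings}

Fix $\eta$. Up to a factor bounded below, \eqref{e:main} equals
\[
\Psi(m')=\sum_{K=\kappa_le_j}c_K\,F_K(m')\sum_\pm\frac{2/\alpha_{K\pm}}{1-w_{K\pm}^2(e_j\cdot m')^2},\qquad w_{K\pm}=\frac2{\kappa_l\mp e_j\cdot\eta},
\]
with $c_K=\hat h_K(\eta)$. In case (S), $F_K=1$, of degree $s=0$. In case (M),
\[
F_K=k^2|\eta|^2|m|^2-\bigl(K\cdot(\eta\times m)\bigr)^2 .
\]
This is a polynomial in $m'$ of degree $s=4$, with coefficients at most $Cb^{12}$. Its leading part $|\eta|^2|m|^4$ does not depend on $K$ and is at least $c|m'|^4$.

\begin{lemma}\label{l:sep}
For large $n$ and any complex $c_K$, $\ \sup_{O_\eta}|\Psi|\ge b^{-91n}\max|c_K|$.
\end{lemma}

\begin{IEEEproof}
Let the maximum be $1$, attained at $K_0=\kappa_le_j$. Set
\[
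\phi(x)=\sum_{K\parallel e_j}\sum_\pm\frac{2c_K/\alpha_{K\pm}}{1-w_{K\pm}^2x^2}=\sum_i\phi_ix^{2i}.
\]
Consider the polynomial
\[
\pi(v)=v^{3n}\prod_{K\parallel e_j,\,K\ne K_0}(v-w_{K+}^2)(v-w_{K-}^2)=\sum_i\pi_iv^i ,
\]
for which $\sum|\pi_i|\le4^n$. We have
\[
\sum_i\pi_i\phi_i=c_{K_0}\sum_\pm\frac{2\pi(w_{K_0\pm}^2)}{\alpha_{K_0\pm}} .
\]
Here $w^2\asymp b^{-12}$ and $\alpha\asymp b^{12}$. At $v=w^2_{K_0\pm}$, the two factors belonging to each $K$ have the same sign and have modulus at least $cb^{-13}$. So both terms of the last sum are positive and exceed $b^{-63n}$. Hence $|\phi_i|\ge b^{-64n}$ for some $i$ with $6n\le2i\le10n-4$.

For $d=3$, let $\partial_j$ be the unit derivative perpendicular to $e_j$ in the $m'$-plane. Then $\partial_{j'}^{s+1}$ annihilates the terms of direction $e_{j'}$. In the terms of direction $e_j$, $\partial_j^s$ replaces $F_K$ by a common constant, which is at least $c$. Therefore
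\[
\partial_j^s\prod_{j'\ne j}\partial_{j'}^{s+1}\,\Psi=\mu\,\phi^{(M)}(e_j\cdot m'),\qquad M=(s+1)(n-1)\le5n,\quad|\mu|\ge(c/n)^{5n}.
\]
Differentiate $2i-M$ more times along $e_j$ and evaluate at $0$. A product of $2i+s$ unit derivatives of $\Psi$ then equals $\mu\,(2i)!\,\phi_i$. So some Taylor coefficient of $\Psi$ of degree at most $10n$ has modulus at least $b^{-70n}$. For $d=2$ this is immediate, because $\Psi=\phi$.

A polynomial of degree $20n$ has coefficients at most $(C/\beta)^{20n}\le b^{20n}$ times its supremum on $O_\eta$. The Taylor polynomial of $\Psi$ of that degree thus has supremum at least $b^{-90n}$ there. Finally, $\Psi$ is holomorphic and at most $b^C$ on a complex ball of radius $cb^6$. Its Taylor remainder on the unit ball is therefore at most $b^{-119n}$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{p:low}]
By \eqref{e:env} and Lemma~\ref{l:sep}, $\sup|B[y]|\ge b^{-100n}|y|$, the supremum being over $\eta\in\Xi$ and $m'\in O_\eta$.

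Let each entry of $y$ range over $\gamma^4\mathbb Z\cap[0,\gamma^3]$. This gives at least $\gamma^{-N}$ vectors. For $C_1$ large we have $\|h_y\|_\infty\le\gamma^2$, so $0\le q\le Cn^2\gamma$. The media are admissible and \eqref{e:born} converges geometrically. For two vectors $y,y'$ it gives
\[
|A_q-A_{q'}-\gamma B[y-y']|\le b^{Cn}\bigl(\gamma^2+e^{-cb^2}\bigr)|y-y'|,
\]
with $C$ independent of $C_1$. Choose $C_1$ large, and then $n_0$. The kernels of $S-1$ then differ somewhere by at least $c\gamma^5b^{-100n}\ge\gamma^6$. Differentiating the Born series, with arbitrary polarisations, bounds their Lipschitz constants by $(2R)^C\le\gamma^{-1}$.
\end{IEEEproof}

\section{Completion of Theorems~\ref{t:3} and~\ref{t:2}}

Let $T=e^L$. It remains to bound $\Inf$ from above, and both $\Ent$ and $\Inf$ from below.

\emph{Upper bound.} We use the covering argument of~\cite{YB}. By Cauchy--Schwarz, the outgoing waves of two media differ at each instant by at most
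\begin{equation}\label{e:cs}
(2\pi)^{-1/2}\dist\cdot\|g\|
\end{equation}
in $\mathcal K$. For any adaptive strategy, the chain rule then bounds the relative entropy between the two laws of the records by $\mathcal PT^2\dist^2/2\pi$.

Take a maximal family as in Problem~\ref{p:H}. Every medium is within $1/T$ of one of its members. So the law of its records has relative entropy at most $\Ent(L)+\mathcal P/2\pi$ with respect to the uniform mixture over the family. Mutual information is at most the mean relative entropy with respect to any fixed law. Hence $\Inf(T)\le\Ent(L)+\mathcal P/2\pi$.

\emph{Lower bounds.} Take $n=\lfloor L/(150C_1\Gamma)\rfloor$. If $L\ge C_0\log(2R/\beta)$ with $C_0$ large, then $n$ is large and $\Gamma/2\le\log b\le\Gamma$. It follows that
\[
b^n\ge R,\qquad\gamma^{-150}\le T,\qquad\log(1/\gamma)\ge cL .
\]
The logarithm of the size of the family in Proposition~\ref{p:low} is therefore at least
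\begin{equation}\label{e:count}
c(R+L/\Gamma)^d(L/\Gamma)^{d-1}L .
\end{equation}

Cut $[1-\beta/2,1]$ and the sphere into pieces of diameter at most $\gamma^8$, with measures comparable to $\gamma^8$ and $\gamma^{8(d-1)}$ respectively. For each triple $(I',O,O')$ of pieces, send $g=1_{I'}1_O$ and integrate the record over $[0,1]\times O'$. In case (M), do this for all nine pairs of coordinate polarisations, projected on the tangent planes. There are at most $C\gamma^{-40}$ such tests. Each lasts unit time, has energy at most $\min(1,\mathcal P)$, and has noise variance at most one.

The mean of a test depends on the medium through the integral of its kernel over the triple, with the smooth non-vanishing weight $(2\pi)^{-1/2}\int_0^1e^{-ikt}dt$. For any two media of the family, some entry of the kernel difference reaches $\gamma^6/3$ in some triple, and varies there by at most $C\gamma^7$. The means of that test differ by more than $\gamma^{47}$.

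By \eqref{e:cs}, $\dist>\gamma^{47}\ge e^{-L}$. So $\Ent(L)$ is at least \eqref{e:count}.

Finally, repeat every test $\lceil\gamma^{-100}\rceil$ times. This takes time at most $T$ and energy at most $\mathcal PT$. With probability at least $1/2$, every empirical mean is within $\gamma^{47}/3$ of its expectation, and the medium is identified. For a uniformly chosen medium, Fano's inequality shows that $\Inf(T)$ is at least half of \eqref{e:count}, less $\log2$. \hfill$\blacksquare$

\end{document}
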